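# Honest Forests Choose Their Nearest Neighbors by the Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an honest random forest, the weight of an observation does not depend on its own response. We ask whether honesty also protects the *rank* of that weight, which is what the nearest-neighbor Kaplan–Meier estimator of Li and Bradic (2020) uses. It does not. For honest CART forests in a censored linear model, we derive the limit law of the $k$ most heavily weighted observations and find a critical number of trees. Far below it the estimator is consistent. At it, the responses of the neighbors are tilted by an explicit probit factor. Far above it, the neighbors are the most extreme responses in the leaf, and the censoring correction can vanish altogether. For arbitrary splitting rules, we show that selection bias is absent while the number of trees is $o(k/\log n)$, which is sharp up to logarithms. Ranking by the non-honest, full-sample weights is safe for any number of trees.

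## 1 Introduction

Forests are widely used to decide which subjects resemble a given one. With censored outcomes this is especially convenient, because a Kaplan–Meier curve can then be computed on the similar subjects. The censored quantile regression forest of Li and Bradic (2020) estimates the censoring distribution in this way, and it offers two versions. One weights all observations by the forest. The other keeps the $k$ observations of largest weight. Their theory assumes that the chosen version is consistent, and a simulation suggests that both are.

There are two reasons to expect this. Honesty prevents a response from affecting its own weight (Wager and Athey, 2018), and adding trees is understood only to remove Monte Carlo noise (Breiman, 2001).

In this paper we show that both reasons fail for ranks. A response cannot change its own weight, but it moves the other weights in its leaf, all in the same direction. This shift is too small to affect a weighted average. Once there are enough trees, however, it decides the ranking. For trees grown on $s$ of the $n$ observations, with leaves of length $h$, the transition occurs at

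$$B^*=n^3h^4/s$$

trees, which can be far fewer than $n$. The failure needs only the ordinary least-squares splitting rule and one fixed, smooth distribution.

### 1.1 Related Work

Lin and Jeon (2006) and Meinshausen (2006) developed the view of forests as adaptive weights. The theory of honest forests concerns weighted averages and weighted estimating equations (Wager and Athey, 2018; Athey et al., 2019; Bladt and Lemvig, 2026). Wager and Walther (2015) control leaf averages without honesty. Chen (2019) analyzes nearest-neighbor Kaplan–Meier estimators for a given metric.

Closest to our question are Boström (2023) and Koster and Krüger (2024). They keep the largest forest weights for interpretability and report good empirical performance, and the latter also study a stylized model of the weights. We know of no earlier limit theory for this selection in a forest grown from the responses.

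That leave-one-out quantities can reveal the omitted label is known from target encoding (Prokhorenkova et al., 2018). The accumulation of many weak leaks resembles the boosting attack of Blum and Hardt (2015).

Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtained cube-root limits for one CART split. We need the influence of a single observation on a leaf of growing depth, an effect much smaller than those fluctuations. To isolate it we borrow the stationarity of the inverse process in isotonic estimation (Groeneboom, 1985) and the jackknife calculation of Efron and Stein (1981). Theorem 3(b) localizes a classical grid argument for lower sets (see Steele, 1978).

## 2 Weights and Neighbors of a Forest

We observe i.i.d. triples $O_i=(X_i,Y_i,\delta_i)$, $i\le n$, where $X_i\in[0,1]^p$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. The dimension $p$ is fixed. Write $G(q|x)=P(C>q\mid X=x)$.

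**Forest weights.** Let $A_b$ be the leaf of tree $b$ that contains $x$. It is an axis-aligned box. Given index sets $I_b$, put

$$w_i=\frac1B\sum_{b=1}^B\frac{1\{i\in I_b,\ X_i\in A_b\}}{\#\{i'\in I_b:X_{i'}\in A_b\}},\qquad 0/0=0.\tag{1}$$

The *full-sample* weights use $I_b=\{1,\dots,n\}$. For *honest* weights, each tree independently draws disjoint sets $J_b,I_b$ of size $s$ uniformly at random, and is grown on $J_b$ alone. We allow $B=\infty$, meaning the expectation over the randomness of a tree.

**Forest neighbors.** Let $N_k$ index the $k$ largest weights, with ties broken by independent uniform marks. The nearest-neighbor estimator is

$$\hat G_k(q|x)=\prod_{i\in N_k,\ Y_i\le q}\Big(1-\frac1{\#\{i'\in N_k:Y_{i'}\ge Y_i\}}\Big)^{1-\delta_i}.$$

We write $\hat G_w$ for the product-limit estimator that uses all the weights. With either choice of $\hat G$, the quantile estimate $\hat q$ minimizes $|S_n|$ over a compact interval $\mathcal Q$, where

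$$S_n(q)=(1-\tau)\hat G(q|x)-\sum_i w_i1\{Y_i>q\}.\tag{2}$$

We use one standard fact, the continuity of the product-limit map (Gill and Johansen, 1990).

**(PL)** Suppose the two empirical subdistribution functions of $(Y,\delta)$ converge uniformly to those of a continuous law $P'$ with $P'(Y>q_0)>0$. Then the product-limit estimator converges, uniformly in $q\le q_0$, to $\exp\{-\int_{-\infty}^qP'(Y\in dy,\delta=0)/P'(Y\ge y)\}$.

## 3 How the Ranks Leak

This section is only motivation. The proofs do not rely on it.

### 3.1 One Split and Infinitely Many Trees

Let $Y=X+e$ with $X$ uniform on $[0,1]$, and let $x<1/2$. CART cuts where the regression line crosses the average of the two fitted means. Apart from noise due to points near the cut, this is at $1/2+\bar e_L+\bar e_R$, where $\bar e_L,\bar e_R$ are the mean errors on the two sides.

Take a point $i$ well inside the left half. Every tree that gives it weight has excluded it from the splitting sample. In those trees $\bar e_L$ is lower by $2e_i/n$ on average. The leaf is shorter by the same amount, so $w_i$ is multiplied by $1+4e_i/n$. Nothing else distinguishes such points, since they almost always share a leaf with $x$. Their ranking is therefore the ranking of their errors.

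### 3.2 Full Forest

At depth $D$ the leaves have length about $h=2^{-D}$, and the relative leak has order $\lambda=1/(nh^2)$. Each point is used by about $Bs/n$ trees, so its weight also carries relative noise $\nu=\sqrt{n/(sB)}$. The two are equal when $B=B^*$.

### 3.3 Algorithm

The following repair requires no refitting.

1. Grow the honest forest as usual.
2. Drop all $n$ observations down every tree, and choose $N_k$ by the full-sample weights.
3. Compute $\hat G_k$ on this set and use it in (2).

## 4 Theoretical Developments

### 4.1 Honest CART Forests

Write $\omega=\log n$, and $a_n\ll b_n$ for $a_n/b_n\to0$.

**Condition 1 (Model).** *$X$ is uniform on $[0,1]^p$, $T=X^{(1)}+T_0$ and $C=X^{(1)}+C_0$, with $X,T_0,C_0$ independent. The densities of $T_0$ and $C_0$ are positive, bounded and continuous on $\mathbb R$. The error $e=\min(T_0,C_0)$ has mean zero, and $E\exp(a|e|)<\infty$ for some $a>0$.*

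This is an accelerated failure time model on the log scale. Centering $e$ only fixes the origin of time.

**Condition 2 (Trees).** *The weights are honest. Each node takes the split that minimizes the sum of squared errors of the $Y_i$, $i\in J_b$, over all coordinates and all admissible thresholds. A split is admissible if each child receives at least $m$ of these points and at least a fraction $\gamma\in(0,1/2)$ of its parent's. A node with no admissible split is a leaf. Here $m=\lceil\rho sh\rceil$, with $h=2^{-D}$ and fixed $\rho\in(1/2,1)$.*

Thresholds are placed midway between successive values. The form of $m$ avoids a borderline stopping decision.

**Condition 3 (Sizes and test point).** *We have $k/(nh)\to\kappa\in(0,1)$, $Bs/n\to\infty$, and*

$$\omega^{10}s^{-1/3}\ \ll\ h\ \ll\ \omega^{-4}\min(1,\,ns^{-4/3}).$$

*The fixed point $x$ satisfies $\operatorname{dist}(x^{(1)},2^{-j}\mathbb Z)\ge2^{-j}j^{-2}$ for all large $j$.*

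Almost every $x$ qualifies, by the Borel–Cantelli lemma. The range of $h$ is nonempty for $s=n^\beta$ with any $\beta\in(0,1)$, and it forces $s/n\to0$. When $p=1$, all hypotheses of the consistency theorem of Li and Bradic then hold, except possibly the consistency of $\hat G$.

Let $\sigma_j=+1$ if the $j$th binary digit of $x^{(1)}$ is $0$, and $\sigma_j=-1$ otherwise. Define

$$\chi=\sum_{j=1}^D4^{\,j-D}\sigma_j,\qquad \lambda=\frac1{nh^2},\qquad\nu=\sqrt{\frac n{sB}},\qquad Z_i=\frac{\#\{b:i\in I_b\}-Bs/n}{\sqrt{Bs/n}},$$

with $\nu=Z_i=0$ if $B=\infty$. Note that $2/3\le|\chi|\le4/3$ and that $\chi$ has the sign of $\sigma_D$.

Our first result says that the weights are flat to first order and linear in the response to second order.

**Theorem 1.** *Under Conditions 1–3, there are an interval $K\ni x^{(1)}$ of length $(1-o(1))h$ and a random variable $U$ such that, with $\mathcal K=\{i:X_i^{(1)}\in K\}$,*

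$$\sum_{i=1}^n\Big|w_i-\frac{1\{i\in\mathcal K\}}{nh}\Big|=o_p(1),\tag{3}$$

$$\frac1{nh}\sum_{i\in\mathcal K}\big|nh\,w_i-U-\chi\lambda e_i-\nu Z_i\big|=o_p(\lambda+\nu).\tag{4}$$

By (3) and (PL), $\hat G_w$ is consistent. The ranks are governed by (4).

For real $\theta$, let $\pi_\theta(y)=\Phi(\theta y-c_\theta)/\kappa$, where $\Phi$ is the standard normal distribution function and $c_\theta$ makes $E\pi_\theta(e)=1$. Let $\pi_{+\infty}$ and $\pi_{-\infty}$ be $1/\kappa$ times the indicators of the upper and lower tails of $e$ of probability $\kappa$. With $\Lambda(y)=-\log P(C_0>y)$, put

$$G_\theta(t)=\exp\Big\{-\int_{-\infty}^t\frac{\pi_\theta(y)}{E[\pi_\theta(e)\mid e\ge y]}\,d\Lambda(y)\Big\},$$

where $G_{-\infty}$ is set to zero from the $\kappa$-quantile of $e$ onward. Thus $G_0(t)=G(x^{(1)}+t\,|\,x)$ is the true curve.

**Theorem 2.** *Assume Conditions 1–3 and let $B^*=n^3h^4/s$. Along any subsequence on which $\chi\sqrt{B/B^*}\to\theta\in[-\infty,\infty]$,*

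$$\sup_{t\in\mathbb R,\ d\in\{0,1\}}\Big|\frac1k\sum_{i\in N_k}1\{Y_i\le x^{(1)}+t,\ \delta_i=d\}-E\big[\pi_\theta(e)1\{e\le t,\ \delta=d\}\big]\Big|\xrightarrow{p}0,\tag{5}$$

*and $\hat G_k(x^{(1)}+t\,|\,x)\to G_\theta(t)$ in probability, uniformly on compact sets. For every $t$, the difference $G_\theta(t)-G_0(t)$ has the sign of $\theta$. Consequently, $\hat G_k$ is consistent if and only if $B\ll B^*$.*

By (3), the limit (5) is unchanged if the neighbors keep their renormalized weights, as in Koster and Krüger (2024).

Let $q_Y<q_T$ be the $\tau$-quantiles of $Y$ and $T$ given $X=x$, and suppose that both lie in $\mathcal Q$.

**Corollary 1.** *Let $\hat q$ use $\hat G_k$, and consider a subsequence as in Theorem 2.*

1. *If $\theta=0$, then $\hat q\to q_T$ in probability.*
2. *If $\theta>0$, then $P(\hat q\le q_T-\Delta)\to1$ for some $\Delta>0$.*
3. *If $\theta=+\infty$ and $\kappa<1-\tau$, then $\hat q\to q_Y$ in probability.*

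*If $\liminf B/B^*>0$, then $\hat q$ is inconsistent at almost every $x$.*

In the third case the limit is the same as that of a forest that ignores censoring.

### 4.2 Arbitrary Splitting Rules

We now drop Conditions 1–3 and let the leaves depend on the data in any way. The selection error

$$\mathcal E_k(x)=\sup_{t,d}\Big|\frac1k\sum_{i\in N_k}\big[1\{Y_i\le t,\delta_i=d\}-P(Y\le t,\delta=d\mid X=X_i)\big]\Big|$$

compares the neighbors with fresh observations at the same covariates.

**Theorem 3.**

*(a) If the sets $I_b$ are independent of the data, then $\sup_x\mathcal E_k(x)=O_p\big(\sqrt{B\log n/k}\big)$.*

*(b) Suppose the density of $X$ is bounded away from $0$ and $\infty$, and $N_k$ is chosen by the full-sample weights. If $k\gg\log^pn$, then $\mathcal E_k(x)\to0$ in probability for each $x$, for any number of trees, finite or infinite.*

Part (a) rules out selection bias when $B\ll k/\log n$. This is sharp up to logarithms. Indeed, take $s\asymp n/\omega^{16}$ and $h\asymp\omega^{11}s^{-1/3}$ in Theorem 2. Then $B^*\asymp k\log^{65}n$, and at $B\asymp B^*$ the selection error does not vanish. Part (b) justifies the repair.

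**Corollary 2.** *Under Conditions 1–3, the algorithm of Section 3.3 gives consistent $\hat G_k$ and $\hat q$, including when $B=\infty$.*

## 5 Examples

The following are exact consequences of Theorem 2. We report no simulations.

**Number of trees.** Let $s\asymp n^{0.95}$ and $h\asymp n^{-0.3}$. Then $k\asymp n^{0.7}$ and $B^*\asymp n^{0.85}$. With $n^{0.8}$ trees, $\hat G_k$ is consistent. With $n$ trees, almost all the neighbors come from one tail of the response distribution.

**Gaussian responses.** Let $P(T_0>t)=P(C_0>t)=\sqrt{1-\Phi(t)}$. Then $e$ is standard normal and independent of $\delta$, and half the data are censored. For $\kappa=1/2$, the neighbors' errors have the skew-normal limit density $2\Phi'(y)\Phi(\theta y)$.

Take $\tau=1/2$, $x^{(1)}=1/3$ and $B\sim\frac{25}{16}B^*$. Since $|\chi|\to4/5$, we get $\theta=1$ along odd depths and $\theta=-1$ along even depths. The table compares these with the true curve and with no correction.

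| Case | Limit of $\hat G$ | Limit of $\hat q-x^{(1)}$ |
|---|---|---|
| True curve | $\sqrt{1-\Phi}$ | $\Phi^{-1}(3/4)=0.674$ |
| $\theta=1$ | $\sqrt{1-\Phi^2}$ | $\Phi^{-1}(3/5)=0.253$ |
| $\theta=-1$ | $1-\Phi$ | $\max\mathcal Q-x^{(1)}$ (no root exists) |
| Censoring ignored | $1$ | $0$ |

## 6 Discussion

Honesty protects a weighted average but not a selection by weight. The two estimators of $G$ can therefore have different limits on the same forest, and the Monte Carlo noise of a small forest is what keeps the nearest-neighbor version consistent. The quantile experiments of Li and Bradic use $\hat G_w$ and are not subject to this effect.

The mechanism needs weights that are nearly flat around $x$. We have proved this for least-squares splits and leaves large enough for the signal to determine the cuts. Theorem 2 does not cover smaller leaves, forced random split directions, or the quantile splitting rule of Athey et al. (2019). Theorem 3 applies to all of these. We have not tried to optimize the logarithmic factors.

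## A Theorems and Proofs

### A.1 Notation

In A.1–A.5, $X_i$ and $x$ denote first coordinates, and an interval $Q$ is identified with $Q\times[0,1]^{p-1}$. We take $n$ large. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

Let $A_j^*$ be the dyadic interval of length $2^{-j}$ containing $x$, and let $z_j^*$ be the midpoint of $A_{j-1}^*$. Put

$$v=\omega s^{-1/3},\quad u=2\omega v,\quad W_j=[z_j^*-u,\,z_j^*+u],\quad W=\bigcup_{j\le D}W_j,\quad K=A_D^*\setminus W.$$

Let $\eta=M(u^2/h+\omega s^{-1/2})$, where $M$ is a large constant. Condition 3 gives

$$D\le\omega/2,\qquad\omega^8u\ll h,\qquad\eta\ll v,\qquad\omega\eta\sqrt{sh}\to0,\qquad su\sqrt{h/n}\to0.\tag{6}$$

The windows $W_j$ are disjoint, have total length $o(h)$, and do not contain $x$.

Consider one tree with splitting sample $J$. For a box $Q$, let $n_Q$ count its points from $J$, and let $\bar X_Q,\bar e_Q,\bar Y_Q$ be their means. Let $\mathcal A$ be the event that, for a suitable constant $M_0$ and all boxes $Q$,

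$$\big|n_Q-s|Q|\big|+\Big|\sum_{i\in J\text{ in }Q}e_i\Big|\le M_0\big(\omega\sqrt{s|Q|}+\omega^2\big).$$

Then $P(\mathcal A^c)$ is negligible. To see this, apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/s$. Any other box differs from one of these within $2p$ grid slabs of width $1/s$, and $\sum(1+|e_i|)\lesssim\omega^2$ in every such slab, except with negligible probability.

On $\mathcal A$, every box with $s|Q|\gg\omega^2$ satisfies

$$n_Q\sim s|Q|,\qquad|\bar e_Q|\lesssim\frac\omega{\sqrt{s|Q|}},\qquad|\bar X_Q-\operatorname{mid}Q|\lesssim\frac{l_Q\,\omega}{\sqrt{s|Q|}},\tag{7}$$

where $l_Q$ and $\operatorname{mid}Q$ are the length and midpoint of its first side. The last bound follows by integrating the bound on counts. In particular, $|\bar X_Q-\operatorname{mid}Q|\lesssim\omega s^{-1/2}$ for every interval containing data, this being trivial for intervals shorter than $\omega s^{-1/2}$.

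### A.2 Location of the Cuts

Define

$$\zeta_j=\frac{2^j}s\sum_{i\in J}e_i1\{X_i\in A_{j-1}^*\setminus W\}.$$

Let $V(y)$ be the smallest minimizer over $c\in[y-v,y+v]$ of

$$\sum_{i\in J:\ y-v<X_i\le c}(X_i+2e_i-y).$$

**Lemma 1.** *On $\mathcal A$, the path to $x$ consists of exactly $D$ cuts $c_1,\dots,c_D$, all on the first coordinate. For each $j$ we have $|c_j-z_j^*|\le jv$ and $|\zeta_j|\le v$, and $V$ is nondecreasing on $\{y:|y-z_j^*|\le u-v\}$. If $z_j$ is the midpoint of the node cut at step $j$, then*

$$V(z_j+\zeta_j-\eta)-\eta\ \le\ c_j\ \le\ V(z_j+\zeta_j+\eta)+\eta.\tag{8}$$

*Proof.* We use induction on $j\le D$. The current node is an interval $(a,b]$ whose endpoints are within $(j-1)v$ of those of $A_{j-1}^*$. Write $l=b-a$ and $z=z_j$.

*Step 1: rough location.* Cuts within $o(l)$ of $z$ are admissible, and admissible children have volume of order $l$. By (7), an admissible split on another coordinate reduces the sum of squares by $O(\omega^2)$. An admissible cut at $c$ on the first coordinate reduces it by $(1+o(1))\,sl(c-a)(b-c)/4$, uniformly in $c$. Since $sl^3\gg\omega^2$, the first coordinate is chosen and $c_j-z=o(l)$.

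*Step 2: comparing two cuts.* Let $c<c'$ lie within $r$ of $z$, where $v\le r=o(l)$. Put $L=(a,c]$, $Q=(c,c']$ and $R=(c',b]$, and suppose $n_Q\ge1$. Let $\alpha_L=(1+n_Q/n_L)^{-1/2}$, and define $\alpha_R$ likewise. The formula for merging two groups gives

$$\mathrm{SSE}(c')-\mathrm{SSE}(c)=n_Q\big[\alpha_L^2(\bar Y_Q-\bar Y_L)^2-\alpha_R^2(\bar Y_R-\bar Y_Q)^2\big].$$

On $\mathcal A$, both $n_Q$ and $|n_L-n_R|$ are $O(sr)$. Hence $|\alpha_L-\alpha_R|\lesssim n_Qr/(sl^2)\lesssim r^2/l^2$. Also $n_Q|\bar Y_Q-\bar Y_L|\lesssim srl$.

Factor the difference of squares. One factor is

$$\alpha_R(\bar Y_R-\bar Y_L)+(\alpha_L-\alpha_R)(\bar Y_Q-\bar Y_L)=(1+o(1))\,l/2>0.$$

The other is $(\alpha_L+\alpha_R)/2$ times $2\bar Y_Q-\bar Y_L-\bar Y_R+O(r^2/l)$. Since $\operatorname{mid}L+\operatorname{mid}R=z+\operatorname{mid}Q$, the difference $\mathrm{SSE}(c')-\mathrm{SSE}(c)$ has the sign of

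$$\bar X_Q+2\bar e_Q-z-\bar e_L-\bar e_R+O(r^2/l+\omega s^{-1/2}).\tag{9}$$

Suppose $c_j-z=r>v$, and take $Q=(z,c_j]$. Since $\omega/\sqrt{sr}=o(r)$, expression (9) equals $r/2+o(r)$. So $z$ is a strictly better cut, a contradiction. The case $c_j<z-v$ is symmetric. Thus $|c_j-z_j^*|\le jv$.

*Step 3: the bounds (8).* Now let $c,c'\in W_j$. The set $L\cup R$ differs from $A_{j-1}^*\setminus W$ by at most $D+1$ intervals of length at most $2u$. Their errors sum to $O(\omega^2\sqrt{su})$. Moreover, $n_L,n_R=s2^{-j}(1+O(u/h))$ and $|\bar e_L|+|\bar e_R|=o(v)$. Therefore

$$\bar e_L+\bar e_R=\zeta_j+O(u^2/h),$$

and $|\zeta_j|\le v$. For $M$ large, (9) is within $\eta/2$ of $\bar X_Q+2\bar e_Q-z-\zeta_j$.

Let $|y-z_j^*|\le u-v$, and extend the partial-sum process defining $V(y)$ to all of $W_j$. By (7), its value at any $c$ with $|c-y|\ge v/2$ exceeds its value at $y$. Thus $V(y)$ is also its smallest minimizer on $W_j$. Raising $y$ adds a nonincreasing function of $c$, so $V$ is nondecreasing.

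Take $y=z+\zeta_j+\eta$ and suppose $c_j>V(y)+\eta$. The interval $Q=(V(y),c_j]$ contains data, and minimality gives $\bar X_Q+2\bar e_Q\ge y$. So (9) is positive and $V(y)$ is a better cut than $c_j$, a contradiction. The lower bound is symmetric.

Finally, $x\notin W$, so $x$ follows the dyadic path. After $D$ cuts its node holds $(1+o(1))sh<2m$ points and is a leaf. ∎

### A.3 Influence on the Length of the Leaf

Let $A=A(J)$ be the leaf of $x$ on $\mathcal A$. Off $\mathcal A$, set $A=A_D^*$ and $c_j=z_j^*$. Then $K\subset A\subset K\cup W$ and $\big||A|-h\big|\le u$ always hold.

**Lemma 2.** *Let $f(O)$ vanish unless $X\in K$, with $|f|\le2$ and $Ef=0$. Put $F=\sum_{i\in J}f(O_i)$. Uniformly in $f$,*

$$E\big[F|A|\big]=\frac\chi h\,E[f(O)e]+o(1).$$

*Proof.* Let $\zeta_j'=\zeta_j1\{|\zeta_j|\le v\}$, and define recursively

$$c_j^\pm=V(z_j^\pm+\zeta_j'\pm\eta)\pm\eta.$$

Here $z_j^\pm$ is the average of the two members of $\{0,1,c_1^\pm,\dots,c_{j-1}^\pm\}$ that correspond to the endpoints of $A_{j-1}^*$. By induction, $|c_j^\pm-z_j^*|\le3jv$ surely, and the argument of $V$ is within $u-v$ of $z_j^*$. By (8) and monotonicity, $c_j^-\le c_j\le c_j^+$ on $\mathcal A$.

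Let $\mathcal G$ record which window, if any, contains each point, together with all observations outside $W$. Given $\mathcal G$, the contents of the windows are independent, with uniform positions and i.i.d. errors. The argument of $V$ at step $j$ depends only on $\mathcal G$ and on earlier windows. By translation invariance, the conditional law of $V(y)-y$ in $W_j$ does not depend on $y$. Its mean $\beta_j$ is a function of $n_{W_j}$ alone. Hence

$$E[c_j^\pm\mid\mathcal G]=E[z_j^\pm\mid\mathcal G]+\zeta_j'+\beta_j\pm2\eta.$$

Both solutions are within $2D\eta$ of the solution of the same linear recursion with $\eta=0$. In that recursion, the node lengths satisfy $l_j=l_{j-1}/2+\sigma_j(\zeta_j'+\beta_j)$. Consequently,

$$E\big[|A|\mid\mathcal G\big]=h+\sum_{j=1}^D2^{j-D}\sigma_j(\zeta_j'+\beta_j)+O\big(\omega\eta+P(\mathcal A^c\mid\mathcal G)\big).$$

The variable $F$ is $\mathcal G$-measurable, has mean zero given the window counts, and satisfies $EF^2\le4sh$. Multiply the display by $F$ and take expectations. The terms $h$ and $\beta_j$ drop out, and the remainder is $o(1)$ by (6). Up to a negligible error, $E[F\zeta_j']=E[F\zeta_j]=2^jE[fe]$. Summing over $j$ proves the lemma. ∎

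### A.4 Proof of Theorem 1

*Step 1: honest weights are jackknife values.* Let $\varphi(N)=sh/\max(N,sh/2)$ and $M_b=\#\{i\in I_b:X_i\in A(J_b)\}$. Define

$$\tilde w_i=\frac1{Bsh}\sum_b1\{i\in I_b,\ X_i\in A(J_b)\}\,\varphi(M_b).$$

A tree contributes identically to $w$ and $\tilde w$ unless $\mathcal A$ fails or $M_b<sh/2$. Thus $E\sum_i|w_i-\tilde w_i|$ is negligible, for finite or infinite $B$. In particular, with probability tending to one,

$$w_i<n^{-2}\quad\text{whenever }X_i\notin K\cup W.\tag{10}$$

For disjoint $J,I'$ of sizes $s$ and $s-1$, let

$$g=\varphi\big(1+\#\{i'\in I':X_{i'}\in A(J)\}\big).$$

Let $U_{-i}$ be the average of $g$ over all such pairs that omit $i$. Because $K\subset A(J)$,

$$E[nh\,\tilde w_i\mid\text{data}]=U_{-i}\qquad\text{for }i\in\mathcal K.$$

Given the splitting sample, the count in $g$ is binomial. Also $|1/\max(\xi,1/2)-2+\xi|\le2(\xi-1)^2$ for $\xi\ge0$. It follows that

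$$\big\|g-2+|A|/h\big\|_2\lesssim u^2/h^2+(sh)^{-1/2},\qquad\|g-1\|_2\lesssim u/h.\tag{11}$$

*Step 2: linearization.* Symmetrize $g$ in its $r=2s-1$ arguments, and let $g_d$ be the Hoeffding components. Then $\sum_{d\ge1}\binom rdEg_d^2\le\operatorname{Var}g$, and

$$U_{-i}=Eg+\sum_{d=1}^r\binom rd\binom{n-1}d^{-1}\sum_{|S|=d,\ i\notin S}g_d(O_S).$$

Let $U^\circ$ be the same expression without the restriction $i\notin S$, and put $\psi=rg_1$. Then

$$U_{-i}=U^\circ-\frac{\psi(O_i)}{n-1}+R_i.$$

By orthogonality and $s/n\to0$,

$$ER_i^2=\sum_{d\ge2}\frac d{n-d}\,\frac{\binom rd}{\binom{n-1}d}\binom rdEg_d^2\lesssim\frac{s^2}{n^3}\operatorname{Var}g.$$

Cauchy–Schwarz, (11) and (6) give

$$\frac1{nh}\sum_{i\in\mathcal K}|R_i|=O_p\Big(\frac{su}{nh\sqrt{nh}}\Big)=O_p\big(\lambda\,su\sqrt{h/n}\big)=o_p(\lambda).$$

*Step 3: the linear term.* The function $\psi(o)$ is the sum, over the $r$ arguments of $g$, of the centered mean of $g$ given that this argument equals $o$. The arguments in $I'$ contribute a constant on $\{X\in K\}$, since such a point always lies in $A(J)$. For $f$ as in Lemma 2, that lemma and (11) therefore give

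$$E[f\psi]=E[Fg]=-\frac{\chi}{h^2}E[fe]+o(1/h).$$

Let $\varrho=\psi+\chi e/h^2-\mu$, where the constant $\mu$ makes $E[\varrho\mid X\in K]=0$. Choose

$$f=\big(\operatorname{sgn}\varrho-E[\operatorname{sgn}\varrho\mid X\in K]\big)1\{X\in K\}.$$

Then $E\big[|\varrho|1\{X\in K\}\big]=E[f\varrho]=o(1/h)$. With $U=U^\circ-\mu/(n-1)$, Step 2 and Markov's inequality yield

$$\frac1{nh}\sum_{i\in\mathcal K}|U_{-i}-U-\chi\lambda e_i|=o_p(\lambda).$$

*Step 4: finitely many trees.* Let $\xi_{ib}=1\{i\in I_b\}(\varphi(M_b)-1)$. For $i\in\mathcal K$,

$$nh\,\tilde w_i-U_{-i}-\nu Z_i=\frac n{sB}\sum_b\big(\xi_{ib}-E[\xi_{ib}\mid\text{data}]\big).$$

The trees are independent given the data. Hence, given $O_i$, the right side has second moment at most $\nu^2E(g-1)^2=o(\nu^2)$. This proves (4).

Finally, $U_{-i}$ is independent of $O_i$, $E|U_{-i}-1|\to0$ by (11), and $\nu\to0$. So $\sum_{i\in\mathcal K}|w_i-1/(nh)|=o_p(1)$. Since $|\mathcal K|/(nh)\to1$ in probability and $\sum_iw_i\le1$, (3) follows. ∎

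### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The $Z_i$ are exchangeable and independent of the data. For finite $B$, Lindeberg's theorem shows that $(Z_1,Z_2)$ converges to a pair of independent standard normals, because $Bs/n\to\infty$ and $s/n\to0$. By Chebyshev's inequality, the empirical law of $(e_i,\delta_i,Z_i)_{i\in\mathcal K}$ converges weakly in probability to that of $(e,\delta,Z)$, with $Z$ an independent standard normal. If $B=\infty$, the $Z_i$ are not needed.

The weights have the same ranks as the scores

$$\Sigma_i=\frac{nh\,w_i-U}{|\chi|\lambda+\nu}.$$

Let $a=\theta/(1+|\theta|)$, with $a=\pm1$ for $\theta=\pm\infty$. Since $\lambda/\nu=\sqrt{B/B^*}$, (4) shows that the empirical law of $(e_i,\delta_i,\Sigma_i)_{i\in\mathcal K}$ converges to that of $(e,\delta,\Sigma)$, where $\Sigma=ae+(1-|a|)Z$. The distribution function of $\Sigma$ is continuous and strictly increasing. Let $c$ be its $(1-\kappa)$-quantile.

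By (3), more than $k$ weights exceed $1/(2nh)$ with probability tending to one. By (10), all neighbors then lie in $K\cup W$, and $W$ holds only $o_p(k)$ points. So $N_k$ differs from $\{i\in\mathcal K:\Sigma_i>c\}$ by $o_p(k)$ indices. Now $P(\Sigma>c\mid e,\delta)=\kappa\pi_\theta(e)$, and $|Y_i-x-e_i|\le h$ on $\mathcal K$. This gives (5) for each $t$. Monotonicity and continuity of the limit make the convergence uniform.

We have $P(e\in dy,\delta=0)=P(e\ge y)\,d\Lambda(y)$, so (PL) gives the limit $G_\theta$. When $\theta=-\infty$, (PL) applies only below the $\kappa$-quantile $y_\kappa$ of $e$. There the integrand in $G_{-\infty}$ has order $1/(y_\kappa-y)$ as $y\uparrow y_\kappa$, so $G_{-\infty}$ tends to zero. Monotonicity of $\hat G_k$ extends the convergence to $t\ge y_\kappa$.

For finite $\theta>0$, $\pi_\theta$ is strictly increasing, so the ratio in the integrand is below one. For $\theta=+\infty$, it is zero below a threshold and one above it. For $\theta<0$, it exceeds one wherever it is defined. This proves the sign statement. The final assertion follows by passing to subsequences, since $2/3\le|\chi|\le4/3$. ∎

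*Proof of Corollary 1.* Measure time from $x$, and let $H(t)=P(e>t)=P(T_0>t)G_0(t)$. By Theorems 1 and 2, $S_n$ converges uniformly on $\mathcal Q$, in probability, to the continuous function $S_\theta=(1-\tau)G_\theta-H$. If $S_\theta$ has a zero in $\mathcal Q$, the distance from $\hat q$ to its zero set therefore tends to zero in probability.

For $\theta=0$, the only zero is $q_T$. For $\theta>0$, we have $S_\theta>S_0\ge0$ on $[q_T,\infty)$, while $S_\theta(q_Y)\le1-\tau-H(q_Y)=0$. So the zero set in $\mathcal Q$ is nonempty, compact and strictly to the left of $q_T$.

For $\theta=+\infty$, define $y_0$ by $H(y_0)=\kappa$. Up to $y_0$ we have $S_\theta=1-\tau-H$, whose only zero is $q_Y<y_0$. Beyond $y_0$,

$$S_\theta(t)=\frac{G_0(t)}{G_0(y_0)}\big[1-\tau-P(T_0>t)G_0(y_0)\big]\ge\frac{G_0(t)}{G_0(y_0)}(1-\tau-\kappa)>0.$$

Lastly, $D\to\infty$, so for almost every $x$ we have $\sigma_D=+1$ for infinitely many $n$. If $\liminf B/B^*>0$, this gives a subsequence with $\theta>0$. ∎

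### A.6 Proofs of Theorem 3 and Corollary 2

Condition on the covariates, the sets $I_b$ and the tie-breaking marks. For a fixed index set $N$ with $|N|\le k$, let $\mathcal E(N)$ be the expression defining $\mathcal E_k$ with $N$ in place of $N_k$. Apply Hoeffding's inequality at $O(k)$ quantiles of the centering functions and use monotonicity between them. This gives

$$P\big(\mathcal E(N)>\varepsilon+1/k\big)\lesssim k\exp(-2k\varepsilon^2).\tag{12}$$

*Proof of Theorem 3(a).* A box can cut out at most $(n+1)^{2p}$ subsets of the covariates. The subsets cut out by $A_1,\dots,A_B$ determine the weights (1), and hence $N_k$. So $N_k$ belongs to a fixed family of at most $(n+1)^{2pB}$ sets, whatever $x$ and the responses are. A union bound in (12) finishes the proof. ∎

*Proof of Theorem 3(b).* The full-sample weight of $i$ is a nonnegative mixture of indicators of boxes containing $x$, evaluated at $X_i$. Within each orthant around $x$, this mixture is nonincreasing in each coordinate's distance from $x$.

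Append the tie-breaking mark as a further coordinate, with small marks preferred, and rescale each orthant of positive volume to $[0,1]^{p+1}$. In that orthant, the neighbors are then exactly the points in some lower set $S$, that is, a set closed under decreasing coordinates. It suffices to treat one orthant.

Fix $\varepsilon\in(0,1)$ and let $R=\lceil2\log n/\log(1+\varepsilon)\rceil$, so that $R^p=o(k)$. Cut each axis at $(1+\varepsilon)^{-j}$, $0\le j\le R$. With probability tending to one, every observation in the orthant lies in the resulting grid of $R^{p+1}$ cells.

Let $S^-$ be the union of the cells contained in $S$, and $S^+$ the union of those meeting $S$. Both are lower sets of the grid. There are at most $4^{R^p}$ such sets, since each of the $R^{p-1}$ planar slices is described by a lattice path of length $2R$.

If a cell meets $S$, its image under division by $1+\varepsilon$ lies in $S$. Therefore

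$$|S^+\setminus S^-|\lesssim\varepsilon|S^-|+n^{-2}.$$

Write $\#$ for the number of observations in a set. By Chernoff's inequality and a union bound, with probability tending to one all pairs $S^-\subset S^+$ satisfy

$$\#(S^+\setminus S^-)\lesssim n|S^+\setminus S^-|+R^p,\qquad n|S^-|\lesssim\#S^-+R^p.$$

As $\#S^-\le k$, replacing $S$ by $S^-$ removes $O(\varepsilon k)+o(k)$ neighbors. By (12) and a union bound, all grid lower sets with at most $k$ observations have error at most $2\varepsilon$, with probability tending to one. Summing over the orthants gives $\mathcal E_k(x)\lesssim\varepsilon+o_p(1)$, and $\varepsilon$ is arbitrary. ∎

*Proof of Corollary 2.* By Markov's inequality, with probability tending to one the fraction of trees for which $\mathcal A$ fails is below $n^{-2}$. Every $i\in\mathcal K$ then has full-sample weight at least $1/(2n)$, while points with $|X_i^{(1)}-x^{(1)}|>2h$ have weight below $n^{-2}$. Since $|\mathcal K|>k$ with probability tending to one, all neighbors are within $2h$ of $x$ in the first coordinate.

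The centering terms in $\mathcal E_k(x)$ therefore converge uniformly to the subdistribution functions at $x$. As $k\gtrsim n^{2/3}$, Theorem 3(b) and (PL) show that $\hat G_k$ is consistent. By (3), $S_n\to S_0$, and $\hat q\to q_T$ follows as in Corollary 1. ∎
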